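# Routing Without an Interference Map: The Probe Complexity of Multipath Throughput Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much must a network measure before it can route optimally? We study the busy-time model of hybrid networks, with $m$ links of known capacity and a static, symmetric, unknown interference graph. In one probe, a controller makes any set of links emit together, and every link reports one carrier-sense bit. Learning the graph takes $\Theta(m)$ probes. We show that a $(1-\epsilon)$-optimal solution of the busy-time linear program, over any set of paths, takes only $\tilde O(\min\{\sqrt{\kappa/\epsilon},(m/\epsilon)^{1/3}\}+\epsilon^{-2})$ probes. Here $\kappa$, the largest total airtime of an admissible load, is at most the number of links that can transmit simultaneously. The bound does not depend on the number or length of the paths. Up to logarithmic factors, $\sqrt{\kappa/\epsilon}+\epsilon^{-2}$ probes are also necessary, even for one flow that may use all paths of an acyclic network. For fixed $\epsilon\le1/4$ and arbitrary prescribed path sets, the worst-case complexity is $\tilde\Theta(m^{1/3})$.**

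***Index Terms*—Multipath routing, hybrid networks, interference, carrier sensing, query complexity, fractional packing.**

## I. Introduction

Mesh networks built on shared media, such as WiFi and power-line communication, offer many paths between two nodes. What these paths can carry depends on which links interfere, and this is rarely known in advance. The usual approach is to measure the interference graph [3]–[6] and then optimize over it [2].

Henri, Vlachou and Thiran [1] proposed to skip the first step. Their algorithm, HyMAB, computes the optimal rate of a *multipath* (a set of paths used together) from the fraction of time during which each link senses the medium busy. It needs one measurement per path, so they apply it to a few small multipaths chosen by a heuristic. This leaves a basic question open. When all paths are allowed, is it any cheaper to optimize a network than to learn it? There are three obstacles.

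Challenge 1: The number of paths can be *exponential* in the number $m$ of links.

Challenge 2: The interference graph holds about $m^2/2$ *unknown bits*, and a carrier-sense probe returns only $m$.

Challenge 3: Busy times estimated from a few bits are *noisy*, and making every estimate precise is expensive.

We determine the worst-case cost of optimization, up to logarithmic factors, for a controller that knows the capacities and probes a static, symmetric interference graph by carrier sensing. Section II defines the model. Section III gives an algorithm that needs $\tilde O(m^{1/3})$ probes at fixed accuracy, and fewer when spatial reuse is limited. The costs of network size and of noise add up rather than multiply. Section IV gives matching lower bounds, derives the minimax regret, and shows that our approximation of the scheduling capacity cannot be improved with few probes. Section V reviews related work and Section VI concludes. Proofs are in the Appendix.

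As an example, take a building in which only a bounded number of links can be on the air at once. As devices are added, the worst-case cost of mapping the interference grows linearly in $m$. The cost of finding a near-optimal rate allocation over *all* paths grows only polylogarithmically.

## II. Optimal Rate and Probes

### A. Network Model

The network is a directed multigraph with a set $\mathcal E$ of $m$ links. Link $l$ has capacity $c_l>0$. Its *interference domain* $\mathcal I_l$ consists of $l$ and the links that cannot transmit together with $l$. We write $J_{lj}=1$ if $j\in\mathcal I_l$, and $J_{lj}=0$ otherwise. The matrix $J$ is symmetric with unit diagonal, and is otherwise arbitrary.

A multipath $\mathcal P$ is any nonempty set of paths from a source to a destination, possibly all of them. A rate vector $x\in\mathbb R_+^{\mathcal P}$ gives link $l$ the *airtime* $a_l(x)=\sum_{P\ni l}x_P/c_l$. The *busy times* are the entries of $Ja(x)$. We call $x$, or its airtime vector, *admissible* if no busy time exceeds 1. The optimal rate is

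$$X^{\rm opt}=\max\{\mathbf 1^Tx:\ x\ge0,\ Ja(x)\le\mathbf 1\}.\tag{1}$$

When $\mathcal E$ is the set of links of $\mathcal P$, this is program (3) of [1]. We call $x$ *$\epsilon$-optimal* if it is admissible and $\mathbf 1^Tx\ge(1-\epsilon)X^{\rm opt}$.

The *concurrency* of the network is

$$\kappa=\max\{\mathbf 1^Ta:\ a\ge0,\ Ja\le\mathbf 1\}\in[1,m].$$

By duality, this is the fractional domination number of the interference graph. If $k$ interference domains cover $\mathcal E$, then $\kappa\le k$. In particular, $\kappa$ is at most the size of any maximal set of links that can transmit simultaneously.

### B. Probing Model

A controller knows $\mathcal P$ and the capacities, but not $J$. In a *probe*, it chooses a set $S\subseteq\mathcal E$ of links that emit a short burst. It learns, for each link $l$, whether $\mathcal I_l\cap S\neq\emptyset$. Probes may be random and adaptive. We count probes, not computation.

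This is a centralized form of the beeping model [8]. A probe returns less than a measurement in [1], namely one bit per link instead of a time average. On the other hand, its bursts may collide and need not follow a path.

The notation $\tilde O$ hides powers of $\log(m/(\epsilon\delta))$, where $\delta$ is the failure probability.

### C. Estimating Busy Times and Prices

*Lemma 1:* Let $u\in\mathbb R_+^m$ have its nonzero entries within a factor $\Gamma$ of each other, and let $\delta\le 1/2$. With $O(\log(m/\delta)\log(m\Gamma/\delta))$ probes, one can compute a vector that, with probability at least $1-\delta$, equals a random vector $\mathrm{Est}(u)$ satisfying

$$\mathbb E[\mathrm{Est}(u)]=Ju,\qquad \tfrac12Ju\le\mathrm{Est}(u)\le2Ju\quad\text{surely}.\tag{2}$$

If $u$ is an airtime vector, this estimates the busy times. Because $J$ is symmetric, it has a second use. If $u_l$ is the price of the constraint at link $l$, then $(Ju)_j$ is the total price of one unit of airtime on link $j$.

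## III. Finding the Optimal Rate With Few Probes

### A. Towards a Probe-Efficient Strategy

Fix a target rate, and let $Q$ be the convex set of airtime vectors that deliver it. Price-based methods [11] repeatedly select a cheap point of $Q$, raise the prices of overloaded links, and average the selected points. They are slow when a cheap point can overload a link by a large factor.

We keep a current point in $Q$ and measure progress by a weighted relative entropy to an admissible point. If some link has a very large busy time, of order $\theta$ or more, one probe reveals its domain. Moving away from that domain gains order $\theta$ in entropy, so this happens only $\tilde O(\kappa/\theta)$ times.

Smaller overloads feed virtual queues of size $\theta$ and average out in $\tilde O(\theta/\epsilon)$ steps. Balancing the two counts gives $\sqrt{\kappa/\epsilon}$.

To control noise, each link has a weight that grows only when its queue overflows. The entropy of the links in its domain is then weighted more heavily, which damps their response to noisy prices. The content of the queue pays for this change in the analysis. As a result, no estimate within the iteration needs to be more accurate than (2).

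### B. Strategy With a Single Flow

Algorithm 1 takes a nonempty compact convex set $Q\subseteq[0,1]^m$, a set $U\subseteq\mathcal E$ and a number $\Lambda\in[1,m]$, such that every $a\in Q$ satisfies

$$\sum_{j\in U}a_j\le\Lambda,\qquad \sum_{j\in\mathcal I_l\setminus U}a_j\le1\quad\text{for all }l.\tag{3}$$

The basic case is $U=\mathcal E$ and $\Lambda\approx\kappa$. For positive vectors, define

$$V_d(b',b)=\sum_jd_j\,\mathrm{kl}(b'_j,b_j),\qquad \mathrm{kl}(u,v)=u\ln\frac uv-u+v.$$

---

**Algorithm 1:** Search for an admissible point

**Input:** $Q,U,\Lambda$ as in (3), and $0<\epsilon\le1/400$.

**Parameters:** $\lambda=\ln(2m/\epsilon)$, $\ \theta=4\lambda/\epsilon+3000\sqrt{\epsilon\Lambda}$, $\ N=\lceil\lambda\theta/(514\epsilon)\rceil$, $\ Q'=Q+\frac\epsilon m\mathbf 1$.

**Initialize:** any $b\in Q'$, weights $w_l=m^{-2}$, queues $q_l=0$, and $d=\mathbf 1_U+\frac1m\mathbf 1$.

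**Repeat $N$ times,** with fresh randomness in every call to Est:

**Stage 1.** Let $\tilde\mu=\mathrm{Est}(b)$.

**Stage 2.** If $\tilde\mu_l>\theta/2$ for some $l$, make a *cut step*: probe $\{l\}$ to learn $\mathcal I_l$, and set $g=\mathbf 1_{\mathcal I_l\cap U}$. Otherwise make a *regular step*:

- Let $\hat\mu=\mathrm{Est}(b)$. Call $l$ *heavy* if $\tilde\mu_l>8$, and *light* otherwise.
- For heavy $l$, set $s_l=1/8$ and $y_l=2\tilde\mu_l$.
- For light $l$, set $s_l=\epsilon(q_l+1)/\theta$ and $y_l=(1-2\epsilon)\hat\mu_l-(1+\epsilon)$.
- Set $g=\mathrm{Est}(z)$, where $z_l=s_lw_l$.
- For each $l$, set $q_l\leftarrow\max(0,q_l+y_l)$. If now $q_l>\theta-1$, the queue *overflows*: set $q_l\leftarrow0$ and $\Delta_l=w_l/256$. Otherwise set $\Delta_l=0$.
- Set $w\leftarrow w+\Delta$ and $d\leftarrow d+2\,\mathrm{Est}(\Delta)$.

**Stage 3.** Set $b\leftarrow\arg\min_{b'\in Q'}\{g^Tb'+V_d(b',b)\}$.

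**Output** the average of $b-\frac\epsilon m\mathbf 1$ over the starts of the regular steps, or any point of $Q$ if there were none.

---

*Proposition 1:* If $Q$ contains an admissible vector, then with probability at least $3/4$ the output $\bar a\in Q$ satisfies $J\bar a\le(1+C\epsilon)\mathbf 1$ and no weight exceeds $540m$. Here $C$ is an absolute constant. The number of steps is $N=O(\lambda^2/\epsilon^2+\lambda\sqrt{\Lambda/\epsilon})$.

Two choices of $(U,\Lambda)$ give our main upper bound. The second choice first learns the small interference domains, and uses the fact that links with large domains can carry little total airtime.

**Theorem 1:** *Let $\epsilon,\delta\in(0,1/2]$. There is an algorithm that knows neither $J$ nor $\kappa$ and, for every network and multipath of Section II, with probability at least $1-\delta$, returns an $\epsilon$-optimal rate vector after*

$$\tilde O\Big(\min\Big\{\sqrt{\kappa/\epsilon},\ (m/\epsilon)^{1/3}\Big\}+\epsilon^{-2}\Big)$$

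*probes.*

Stage 3 is a convex program. It has polynomial size when $\mathcal P$ is listed explicitly. The same is true when $\mathcal P$ contains all paths, since one can work with link flows and cancel cycles at the end.

### C. Extension to Several Flows

The proof of Theorem 1 uses only that the airtime vectors delivering a rate $X$ form a compact convex set that scales linearly with $X$. The same bound therefore holds for any number of flows, whether the goal is to maximize their total rate or a rate guaranteed to each of them.

## IV. Limits of Probing

### A. Matching Lower Bounds

**Theorem 2:** *Consider adaptive randomized algorithms, with unlimited computation, that return an $\epsilon$-optimal rate vector with probability at least $2/3$. There is a constant $\epsilon_0>0$ such that the following hold.*

*(a) For $\epsilon\le\epsilon_0$ and $\kappa_0\ge3$, such algorithms need*

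$$\Omega\Big(\sqrt{\kappa_0/\epsilon}+\frac1{\epsilon^2\log(1/\epsilon)}\Big)$$

*probes in the worst case over networks with $\kappa\le\kappa_0$. This holds even if the network is acyclic, $m$ is polynomial in $\kappa_0/\epsilon$, and $\mathcal P$ is the set of all paths.*

*(b) For $\epsilon\le1/4$ and large $m$, they need $\Omega(m^{1/3}/\log^2m)$ probes in the worst case over networks with at most $m$ links. Here $\mathcal P$ is a prescribed set of exponentially many paths.*

The hard networks hide a chain of pointers. Traffic that leaves the chain overloads some link, so every near-optimal solution reveals the chain. Random background interference prevents the controller from reading many pointers at once. In (b), each pointer is also secret-shared among many links, so that sampling a few of them reveals nothing.

### B. Consequence for Regret

Following the split between probing and exploitation in [1], consider $H$ time slots. In each slot, the controller either probes and earns nothing, or sends at a rate vector $x$ and observes nothing. Sending earns $\mathbf 1^Tx/X^{\rm opt}$ if $x$ is admissible, and 0 otherwise. The *regret* is $H$ minus the expected total reward.

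*Corollary 1:* For $3\le\kappa_0\le H^2$, the minimax regret over networks with $\kappa\le\kappa_0$ is $\tilde\Theta(H^{2/3}+(\kappa_0H)^{1/3})$. The upper bound hides powers of $\log(mH)$, and the lower bound uses networks of size polynomial in $H$.

Thus, once $H\ge\kappa_0$, the size of the network affects the regret bound only through logarithms.

### C. Discussion on Scheduled Networks

Program (1) is conservative. Let $X^{\rm sch}$ be the best rate achievable by time-sharing between sets of non-interfering links [2]. Let $\beta$ be the largest number of pairwise non-interfering links within one interference domain. It is known [7] that

$$X^{\rm opt}\le X^{\rm sch}\le\beta X^{\rm opt}.$$

For the first inequality, give each link in turn a subset of $[0,1]$ of measure $a_l$ that avoids the subsets of its earlier interferers. For the second, note that every schedule has $Ja\le\beta\mathbf 1$.

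The first argument needs the constraints of the used links only. Hence the best multipath in the sense of [1], which may drop unused links and their constraints, also has a rate between $X^{\rm opt}$ and $X^{\rm sch}$. Theorem 1 guarantees only a fraction $(1-\epsilon)/\beta$ of these two larger benchmarks. With few probes, this loss is unavoidable.

*Proposition 2:* Let $\beta\ge2$, $\epsilon\in(0,1/2)$ and $m\ge10\beta/\epsilon$. Returning, with probability at least $2/3$, a schedulable rate vector of total rate above $X^{\rm sch}/((1-\epsilon)\beta)$ takes more than $m/(10\beta)$ probes in the worst case.

## V. Related Work

*Interference Measurement:* Interference graphs have been measured with a number of experiments that is quadratic [3] or linear [4] in the number of nodes, and with fast micro-probes [5]. Yang, Draper and Nowak [6] show that passive learning of an $n$-node graph of maximum degree $\Delta$ takes order $\Delta^2\log n$ observations. These methods reconstruct the interference. HyMAB [1] avoids reconstruction at the cost of one measurement per path. Adaptive CSMA [21] also needs no map, but its throughput guarantee is asymptotic in time. To our knowledge, no earlier bound for (1) is sublinear in $m$ for arbitrary interference graphs and path sets.

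*Packing Programs:* Classical methods for implicitly given path sets need a number of iterations proportional to the width, that is, the largest possible overload [11], or to $m$ [12]. Distributed flow algorithms need a number of rounds proportional to the path length [13].

Width-independent solvers use few matrix–vector products. Diakonikolas and Kornowski [14] obtain a nearly tight deterministic bound of $1/\epsilon$ exact products, times logarithms of the dimensions. That bound is stronger than ours when exact products are available and paths are few. It grows linearly with $\log|\mathcal P|$, however, which can be of order $m$. Over a general convex set, Chen, Graur and Sidford [16], building on Sherman [15], need a number of steps proportional to the width divided by $\epsilon$, again with exact products. Here the width can be of order $\kappa$. Proposition 1 has a square-root dependence instead, and tolerates constant multiplicative noise at an additive cost.

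*Techniques:* The exponential clocks of Lemma 1 come from Cohen [9]. Computing prices over the air by reciprocity is known in power control [10]. Price-weighted entropy appears in [15], [16]. Trading wide steps against a second progress measure is the width reduction of Christiano et al. [17], and virtual queues are standard [18]. Our lower bounds use Shamir's secret sharing [19] and the idea of pointer chasing [20]. Matrix–vector query complexity in general is studied in [22]. What is new is the coupling of queue overflows to the entropy weights, and the embedding of pointers in interference constraints.

## VI. Conclusion and Discussion

In the carrier-sense model, optimizing the busy-time program is much cheaper than learning the interference. The worst-case cost is $\tilde\Theta(\sqrt{\kappa/\epsilon}+\epsilon^{-2})$ probes in terms of concurrency. At fixed accuracy and for arbitrary path sets, it is $\tilde\Theta(m^{1/3})$ in terms of size.

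These results are asymptotic, and our constants are large. They do not cover unknown capacities, changing networks, or interference that carrier sensing misses. The hard instances are not geometric. Finally, when $\mathcal P$ must be the set of all paths, the dependence on $\kappa$ is settled but the dependence on $m$ alone is not. Our proofs place it between $\tilde\Omega(m^{1/6})$ and $\tilde O(m^{1/3})$.

## Appendix

### A. Proof of Lemma 1

Let $\mu=Ju$, and repeat the following experiment $r=O(\log(m/\delta))$ times. Draw independent exponential variables $\xi_j$ of rates $u_j$, with $\xi_j=\infty$ if $u_j=0$. Draw $\omega$ uniformly from $[0,1)$. For each grid point $t=2^{k+\omega}$, $k\in\mathbb Z$, probe the set $\{j:\xi_j\le t\}$. We truncate the grid below.

If $\mu_l=0$, link $l$ is never busy and we output 0. Otherwise $\min_{j\in\mathcal I_l}\xi_j$ is exponential of rate $\mu_l$. The first grid point at which $l$ is busy is therefore $Y/\mu_l$, where $Y=E\,2^{\omega'}$, the variable $E$ is a standard exponential, and $\omega'$ is independent and uniform on $[0,1)$. The law of $Y$ is universal, with mean $1/\ln2$ and an exponential tail.

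Let $Z_l$ be $\ln2$ times the average of the $r$ values of $Y$. We observe $Z_l/\mu_l$. By Bernstein's inequality, all $Z_l$ lie in $[2/3,4/3]$ with probability at least $1-\delta/2$.

Let $Z'_l$ be $Z_l$ clipped to this interval. The number $\gamma=1/\mathbb E[1/Z'_l]\in[2/3,4/3]$ depends only on $r$. We output $\gamma\mu_l/Z_l$ and define $\mathrm{Est}(u)_l=\gamma\mu_l/Z'_l$, which satisfies (2).

Finally, let $u_{\min}$ and $u_{\max}$ be the extreme nonzero entries of $u$, and let $\delta'=\delta/(4mr)$. With probability at least $1-\delta/2$, all the finite minima lie in $[\delta'/(mu_{\max}),\ \ln(1/\delta')/u_{\min}]$. Hence $O(\log(m\Gamma/\delta))$ grid points per experiment suffice. ∎

### B. Proof of Proposition 1

Let $a^*\in Q$ be admissible and put $b^*=a^*+\frac\epsilon m\mathbf 1$, so that $Jb^*\le(1+\epsilon)\mathbf 1$. Write $\mu=Jb$. By (2) and induction, at the start of every step,

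$$0\le q_l\le\theta-1,\qquad d\ge\mathbf 1_U+Jw.$$

Coordinates in $Q'$ lie in $[\epsilon/m,2]$, so

$$\mathrm{kl}(b^*_j,b_j)\le b_j+\lambda b^*_j.\tag{4}$$

We use the nonnegative potential

$$\Psi=V_d(b^*,b)+\sum_lw_l\Big(\lambda+\frac{\epsilon q_l^2}{2\theta}\Big).$$

By (3) and (4), its initial value satisfies $\Psi_0\le(1+\lambda)(\Lambda+1)+2(1+\lambda)+\lambda\le9\Lambda\lambda$.

Let $b^+$ be the minimizer in Stage 3. Its first-order optimality condition gives

$$g^Tb^++V_d(b^+,b)+V_d(b^*,b^+)\le g^Tb^*+V_d(b^*,b).$$

Since $g\ge0$, we also have

$$\min_{v>0}\{g_jv+d_j\mathrm{kl}(v,b_j)\}=d_jb_j(1-e^{-g_j/d_j})\ge b_jg_j-\frac{b_jg_j^2}{2d_j}.$$

Together, these give

$$V_d(b^*,b^+)-V_d(b^*,b)\le g^T(b^*-b)+\sum_j\frac{b_jg_j^2}{2d_j}.\tag{5}$$

We bound the change of $\Psi$ in one step, conditionally on the past and on $\tilde\mu$.

*Cut steps.* Here $\mu_l>\theta/4$, so (3) gives $g^Tb\ge\theta/4-2$. Moreover $g^Tb^*\le2$, and $d_j\ge1$ on $U$. By (5), $\Psi$ changes by at most

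$$2-\tfrac12g^Tb\le3-\theta/8\le-\theta/16.$$

*Regular steps.* Let $w$ and $q$ denote the values at the start of the step. The change of $\Psi$ has three parts.

(i) *Stage 3.* By symmetry of $J$,

$$\mathbb E[g^T(b^*-b)]=z^TJ(b^*-b)\le\sum_lw_ls_l(1+\epsilon-\mu_l).$$

By (2) and the Cauchy–Schwarz inequality,

$$g_j^2\le4(Jz)_j^2\le4(Jw)_j\sum_{l\in\mathcal I_j}w_ls_l^2.$$

The updated $d$ still dominates $Jw$. So (5) bounds the expected change by

$$\sum_lw_l\big[s_l(1+\epsilon-\mu_l)+2s_l^2\mu_l\big].$$

(ii) *Queue updates, before overflows.* Link $l$ contributes at most $w_l\frac\epsilon\theta(q_ly_l+y_l^2/2)$.

(iii) *Overflows.* The vector $d$ grows by at most $4J\Delta$, before $b$ moves. By (4), this adds at most $4\sum_l\Delta_l(\mu_l+2\lambda)$ to $V_d(b^*,b)$. An overflow at $l$ also adds $\lambda\Delta_l$ to $\Psi$, and removes a queue term of at least

$$w_l\frac{\epsilon(\theta-1)^2}{2\theta}\ge \frac{w_l\epsilon\theta}8\ge\frac{w_l\lambda}2.$$

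As $\lambda\ge1$, its net contribution is at most $w_l(\mu_l/64-1/4)$.

We now add the three parts for each link, after dividing by $w_l$.

If $l$ is heavy, then $\mu_l>4$ and $0\le y_l\le\min(4\mu_l,\theta)$. Part (i) is at most $-\mu_l/16+\mu_l/32$. Part (ii) is at most $\frac32\epsilon y_l\le\mu_l/64$. Part (iii) is at most $\mu_l/64$. The sum is nonpositive.

If $l$ is light, then $\mu_l\le16$, so part (iii) is nonpositive and $|y_l|\le32$. The mean of $y_l$ is

$$\bar y_l=(1-2\epsilon)\mu_l-(1+\epsilon)\ge-2.$$

Since $s_l\le\epsilon$, part (i) is at most $-s_l\bar y_l=-\frac\epsilon\theta(q_l+1)\bar y_l$. Part (ii) has mean at most $\frac\epsilon\theta(q_l\bar y_l+512)$. The sum is at most $514\epsilon/\theta$.

Because $\sum_lw_l\le\Psi/\lambda$, a regular step increases $\Psi$ in expectation by at most $\eta\Psi$, where $\eta=514\epsilon/(\lambda\theta)<1$.

*Summing over the steps.* Let $n_c$ be the number of cut steps. Since $N=\lceil1/\eta\rceil$, induction gives

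$$\mathbb E[\Psi_N+\theta n_c/16]\le(1+\eta)^N\Psi_0\le9e^2\Lambda\lambda.$$

By Markov's inequality, $\Psi_N+\theta n_c/16\le540\Lambda\lambda$ with probability at least $7/8$. On this event:

- We have $n_c\le8640\Lambda\lambda/\theta\le N/2$, because $\theta^2\ge9\cdot10^6\epsilon\Lambda$.
- The weights, which never decrease, stay at most $540\Lambda\le540m$. Each queue therefore overflows $O(\lambda)$ times.

An overflow discards at most $2\theta$. So on this event, for every $l$, the sum of $y_l$ over the regular steps is $O(\lambda\theta)=O(\epsilon N)$.

Define $\bar y_l$ by the same formula when $l$ is heavy. In that case $\bar y_l\le\mu_l\le y_l$. When $l$ is light, $\bar y_l-y_l$ is a martingale difference bounded by 16. By Azuma's inequality, with probability at least $7/8$, the sum of these differences is at most $16\sqrt{2N\ln(8m)}$ for all $l$. This is $O(\epsilon N)$, because $N=\Omega(\lambda^2/\epsilon^2)$.

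With probability at least $3/4$, both events hold. The average of $\bar y_l$ over the at least $N/2$ regular steps is then at most $O(\epsilon)$. Hence the average of $\mu_l$, which bounds $(J\bar a)_l$, is at most $1+O(\epsilon)$. ∎

### C. Proof of Theorem 1

We run Algorithm 1 at accuracy a small constant times $\epsilon$, and still write $\epsilon$ for this accuracy. We abort a run if a weight exceeds $540m$. Every argument of Est then has $\Gamma=\mathrm{poly}(m/\epsilon)$. By Lemma 1, $\tilde O(1)$ probes per call make all computed vectors equal to the ideal ones, with probability at least $1-\delta/4$.

*First choice of $(U,\Lambda)$.* Take $U=\mathcal E$. To find $\Lambda$, try $\Lambda=1,2,4,\dots$ as follows. Run Algorithm 1 $\tilde O(1)$ times on $Q=\{a\in[0,1]^m:\mathbf 1^Ta=\Lambda\}$, at a constant accuracy for which its guarantee is $J\bar a\le2\cdot\mathbf 1$. Move to the next value if some output satisfies $\mathrm{Est}(\bar a)\le4\cdot\mathbf 1$, and stop otherwise. If $\Lambda$ reaches $m$, stop with $\Lambda=m$.

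If $\Lambda\le\kappa$, we move on with high probability. If we move on, then $\bar a/8$ is admissible, so $\Lambda\le8\kappa$. We thus obtain $\kappa\le\Lambda\le16\kappa$ with $\tilde O(\sqrt\kappa)$ probes.

*Second choice.* Let $k=\lceil(m/\epsilon)^{1/3}\rceil$ and $U=\{l:\mathrm{Est}(\mathbf 1)_l>2k\}$. Then $|\mathcal I_l|>k$ for $l\in U$, and $|\mathcal I_l|\le4k$ for $l\notin U$.

Make $O(k\log(m/\delta))$ probes, each containing every link independently with probability $1/(8k)$. For $l\notin U$ and $j\notin\mathcal I_l$, a probe contains $j$ and leaves $l$ idle with probability at least $1/(16k)$. With high probability, this standard group test reveals $\mathcal I_l$ for all $l\notin U$. By symmetry, it reveals $\mathcal I_l\setminus U$ for every $l$.

Every admissible $a$ satisfies $k\sum_{j\in U}a_j\le\mathbf 1^TJa\le m$. We take $\Lambda=\max(1,m/k)$.

*Search for the rate.* With either choice, the inequalities (3) are known to the controller and hold for all admissible vectors. Let $Q_X$ be the set of vectors $a(x)\le\mathbf 1$, with $x\ge0$ and $\mathbf 1^Tx=X$, that satisfy (3). If $X\le X^{\rm opt}$, then $Q_X$ contains an admissible vector.

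To test $X$, reject it if $Q_X$ is empty. Otherwise run Algorithm 1 $\tilde O(1)$ times on $Q_X$. Estimate the busy times of each output within a factor $1\pm\epsilon$, by averaging $\tilde O(\epsilon^{-2})$ calls to Est. Accept if, for some output, all estimates are at most $(1+\epsilon)(1+C\epsilon)$. With high probability, every tested $X\le X^{\rm opt}$ is accepted, and every acceptance provides a rate vector of total rate $X$ with busy times at most $1+O(\epsilon)$.

Let $X_0$ be the largest rate subject only to $a(x)\le\mathbf 1$. It can be computed without probes, and $X_0/m\le X^{\rm opt}\le X_0$. Binary search on a geometric grid of ratio $1+\epsilon$ finds an accepted $X\ge X^{\rm opt}/(1+\epsilon)$ in $\tilde O(1)$ tests. Dividing its rate vector by $1+O(\epsilon)$ makes it admissible.

The first choice costs $\tilde O(\sqrt{\kappa/\epsilon}+\epsilon^{-2})$ probes. The second costs $\tilde O(k+\sqrt{m/(k\epsilon)}+\epsilon^{-2})$. Interleave the two and return the first answer. ∎

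### D. Two Lemmas for the Lower Bounds

To *open* a link means to learn its entire interference domain. An *edge* is a pair of interfering links.

*Lemma 2:* Let $A_1,A'_1,\dots,A_D,A'_D$ be disjoint sets of links, and suppose that $J$ is known except between $A_k$ and $A'_k$, for each $k$. There, the edges are the union of an arbitrary random set and of *background* edges, each present with probability $p$ independently of everything else. Then an algorithm making $T$ probes can be simulated in $T$ rounds, each opening at most $\sigma$ links of each set, chosen at the start of the round. The simulation fails with probability at most $Tm(1-p)^\sigma$.

*Proof:* Given a probe $S$, consider the unopened links of $S$ in each set. If there are at most $\sigma$, open them all. Otherwise open $\sigma$ of them and call the set *saturated*. Report "busy" for every unopened link whose opposite set is saturated. All other reports can be computed exactly.

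A report is wrong only if an unopened link has no background edge to the $\sigma$ newly opened links opposite to it. The background edges between previously unopened links are independent of the history of the simulation. This event thus has probability at most $(1-p)^\sigma$ per link and round. ∎

*Lemma 3:* Let $D$ be even and $R\ge100$. Let $\pi_1,\dots,\pi_D$ be independent uniform permutations of $\{1,\dots,R\}$, and put $i_1=1$ and $i_{k+1}=\pi_k(i_k)$. Suppose that an algorithm requests values $\pi_k(i)$ in $D/2$ adaptive batches, with at most $R/100$ requests in total for each $k$. Then it outputs $(i_1,\dots,i_{D+1})$ with probability at most $0.06$.

*Proof:* View $\pi_k(i)$ as a pointer from layer $k$ to layer $k+1$. Reveal each batch one pointer at a time, in decreasing order of $k$. The *frontier* is the least $k$ for which $\pi_k(i_k)$ is unrevealed. Because of the order, each batch reveals at most one frontier pointer. The frontier then advances past that pointer, and possibly past some previously revealed pointers, which we call *free*.

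When the frontier pointer at layer $k$ is revealed, its value is uniform among the at least $R/2$ states of layer $k+1$ that have no revealed predecessor. A previously revealed pointer becomes free only if the maximal chain of revealed pointers containing it starts in layer $k+1$, at the state drawn. If the chain starts in that layer, this has probability at most $2/R$.

The starting layer of this chain never increases, whereas the frontier strictly increases. So each revealed pointer has at most one such chance. The expected number of free pointers is at most $(DR/100)(2/R)=D/50$.

To reveal the whole sequence, the algorithm needs at least $D/2$ free pointers, which has probability at most $0.04$. Otherwise it must guess the frontier pointer, and succeeds with probability at most $2/R\le0.02$. ∎

### E. Proof of Theorem 2

*A common template.* Fix $\epsilon\le1/4$ and a large even $D$. Put

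$$T=D/2,\qquad B=\lceil20\ln D\rceil,\qquad \rho=32BD,\qquad \sigma=BL,$$

where $L$ and the number $R$ of states are set below. We will have $m\le D^7$, and $o(1)$ refers to $D\to\infty$.

The network has $D$ stages. Stage $k$ has one *sensor* link $(k,i)$ for each state $i\in\{1,\dots,R\}$. It also has *data* links, each with a position in $\{1,\dots,L\}$. Certain routes through the stage, using one data link of each position, are called *segments*. Each segment has an initial state and a final state.

There are also one *base* link and some *guard* links. Every path of $\mathcal P$ first traverses the base, all sensors and all guards in series. It then takes one segment per stage, starting in state 1, with each segment starting in the final state of the previous one. The capacities are $1/(1-\epsilon)$ for the base, $4B/\epsilon$ for data links, and $2m/\epsilon$ for sensors and guards.

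Draw $\pi_1,\dots,\pi_D$ as in Lemma 3. The edges are as follows.

- The base interferes with all sensors.
- The $DL$ pairs (stage, position) are split into as few groups of size at most $\lfloor2B/\epsilon\rfloor$ as possible. Each group has one guard, which interferes with all data links of the group.
- Each data link and sensor of the same stage share a background edge with probability $1/L$.
- Further *secret* edges, independent of the background, join sensors and data links of the same stage.

The secret edges will satisfy, for all $k$ and $i$:

(P1) Sensor $(k,i)$ interferes with at least $\rho$ links of every stage-$k$ segment from $i$ to a state other than $\pi_k(i)$.

(P2) Some stage-$k$ segment from $i$ to $\pi_k(i)$ has at most $B$ secret edges to each sensor.

The domains of the base and the guards cover $\mathcal E$, so

$$\kappa\le2+\epsilon DL/B.\tag{6}$$

*Rate 1 is admissible.* Send rate 1 along the segments given by (P2) for $i_1,\dots,i_D$. With probability at least $1-m/B!=1-o(1)$, no sensor has more than $B$ background edges to these segments. A sensor then has busy time at most

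$$(1-\epsilon)+2B\frac\epsilon{4B}+\frac\epsilon{2m}\le1.$$

The total airtime of sensors and guards is at most $\epsilon/2$. So the base has busy time at most $1-\epsilon/2$, a guard at most $1/2+\epsilon/2$, and a data link at most $\epsilon$. Hence $X^{\rm opt}\ge1$ with probability $1-o(1)$.

*Good solutions reveal the pointers.* Let $x$ be admissible, with total rate $X\ge1-\epsilon$. Let $f_k$ be the rate that enters stage $k$ in state $i_k$ and leaves it in a state other than $i_{k+1}$. By (P1), the constraint at sensor $(k,i_k)$ gives

$$(1-\epsilon)^2+f_k\frac{\rho\epsilon}{4B}\le1,$$

and so $f_k\le1/(4D)$. At least $X-1/4>X/2$ of the rate therefore follows the sequence $(i_1,\dots,i_{D+1})$, which can be read from $x$.

Now suppose that $T$ probes suffice. By Lemma 2, they can be simulated by opening at most $T\sigma$ sensors and $T\sigma$ data links per stage. The simulation fails with probability at most $Tme^{-B}=o(1)$. In both constructions below, these openings can be answered with $T$ batches of pointer requests, using at most $R/100$ requests per stage. The sequence is then recovered with probability $2/3-o(1)$, contradicting Lemma 3. So more than $D/2$ probes are needed.

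*First construction: all paths.* Let $L=\rho$ and $R=200T\sigma$. Create a node for each layer $k\le D+1$ and each state, and merge the nodes of the last layer into the destination. For all $k,i,i'$, join state $i$ of layer $k$ to state $i'$ of layer $k+1$ by a private chain of $L$ data links. These chains are the segments. Then $\mathcal P$ is the set of all source–destination paths of an acyclic network, and $m=O(DR^2L)=\tilde O(D^6)$.

Sensor $(k,i)$ has secret edges to all links of the chains from $i$ to states other than $\pi_k(i)$. Properties (P1) and (P2) are immediate. Opening this sensor, or a link of a chain leaving $i$, requires only $\pi_k(i)$. So $2T\sigma=R/100$ requests per stage suffice.

By (6), $\kappa\le2+32\epsilon D^2$. Let $D$ be the largest even integer for which this is at most $\kappa_0$. Then $D=\Theta(\sqrt{\kappa_0/\epsilon})$, and $D$ is large when $\epsilon\le\epsilon_0$. This proves the first term in (a).

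*Second construction: shared links.* Let $n=2^h$ be the least power of two with $n\ge100B^2D$, and let $\mathbb F$ be the field with $n$ elements. For large $D$ we have $2h\le B$. Put $R=n^2$ and $L=2h(n-1)$, so that $T\sigma\le n^2/200$.

Identify the states with $\mathbb F^2$, and write elements of $\mathbb F^2$ as strings of $2h$ bits. To state $i=(\alpha,\alpha')$ associate the *line*

$$\{(j,\alpha+\alpha'j):\ j\in\mathbb F\setminus\{0\}\}.$$

Two distinct lines share at most one point.

Each stage has a data link $(j,v,e,\tau)$ for every point $(j,v)$ with $j\ne0$, every index $e\in\{1,\dots,2h\}$ and every bit $\tau$. Its position is $(j,e)$. Links of the same position are parallel, and the positions are placed in series.

A segment is given by a state $i$ and a polynomial $\phi$ of degree less than $n/2$ with coefficients in $\mathbb F^2$. It goes from $i$ to $\phi(0)$. For each point $(j,v)$ on the line of $i$ and each $e$, it uses the link whose bit $\tau$ is bit $e$ of $\phi(j)$.

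For each $(k,i)$, independently draw such a polynomial $\phi_{k,i}$, uniformly subject to $\phi_{k,i}(0)=\pi_k(i)$. Sensor $(k,i)$ has a secret edge to $(j,v,e,\tau)$ when $(j,v)$ is on its line and $\tau$ *differs* from bit $e$ of $\phi_{k,i}(j)$.

Two distinct polynomials differ at $n/2\ge\rho$ or more nonzero arguments, which gives (P1). The segment $(i,\phi_{k,i})$ has no secret edge to its own sensor, and at most $2h\le B$ to any other. This gives (P2).

Call a point *touched* once one of its data links is selected for opening. Opening that link requires only the values $\phi_{k,i}(j)$ for the lines through the point. Any $n/2-1$ values of $\phi_{k,i}$ at nonzero arguments are uniform and independent of $\phi_{k,i}(0)$. The simulator can therefore draw them itself. It requests $\pi_k(i)$ only when sensor $(k,i)$ is opened, or when $n/2$ points of its line have been touched. It then draws $\phi_{k,i}$ conditionally on all values already fixed. This produces the correct distribution, and the requests are determined at the start of each round.

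In each stage, fewer than $n/2$ lines can have $n/2$ touched points. Otherwise, $n/2$ such lines would contain at least

$$\frac{n^2}4-\binom{n/2}2\ge\frac{n^2}8>T\sigma$$

touched points. So at most $T\sigma+n/2\le R/100$ requests per stage suffice. Since $m=O(Dhn^2)=O(D^3\log^5D)$, this proves (b).

*The second term in (a).* Let $n=3\lceil\epsilon^{-3}\rceil$. Take a single path made of $n$ data links of capacity $n$, and of $n$ sensors and three guards of capacity $m/\epsilon$. Each guard interferes with all sensors and with its own third of the data links, so $\kappa\le3$.

Under hypothesis $\mathsf H_0$, sensors and data links share background edges with probability $1/2$. Under $\mathsf H_1$, one uniformly chosen sensor also gets an edge to each data link independently with probability $20\epsilon$, which makes its edge density $1/2+10\epsilon$.

By Hoeffding's inequality, with probability $1-o(1)$ as $\epsilon\to0$,

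$$X^{\rm opt}\ge\frac2{1+4\epsilon}\ \text{ under }\mathsf H_0,\qquad X^{\rm opt}\le\frac2{1+18\epsilon}\ \text{ under }\mathsf H_1.$$

The second bound is less than $1-\epsilon$ times the first. The rate returned by the algorithm thus distinguishes the hypotheses with advantage $1/3-o(1)$.

Suppose that it uses $T\le\epsilon^{-2}$ probes. Apply Lemma 2 with $\sigma=\lceil7\log_2(1/\epsilon)\rceil$, so that the simulation fails with probability $o(1)$. Fix the special sensor, and stop the simulation just before it would open that sensor. Under $\mathsf H_0$, averaged over the choice of sensor, stopping has probability at most $T\sigma/n=o(1)$.

Before stopping, at most $T\sigma$ observed bits have different laws under the two hypotheses. Each contributes $O(\epsilon^2)$ to the Kullback–Leibler divergence. By the chain rule and Pinsker's inequality, the advantage is $O(\epsilon\sqrt{T\sigma})+o(1)$. Hence $T\sigma=\Omega(\epsilon^{-2})$. Taking the larger of the two terms proves (a). ∎

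### F. Proofs of Corollary 1 and Proposition 2

*Corollary 1.* For the upper bound, apply Theorem 1 with $\delta=1/H$ and $\epsilon=\frac12\max\{H^{-1/3},(\kappa_0/H^2)^{1/3}\}$, and then send at the resulting rates.

Conversely, suppose that the regret is at most $\epsilon H/6$ on every network of the class. By Markov's inequality, at most $\epsilon H$ probes are made with probability at least $5/6$. Likewise, a uniformly random slot uses an $\epsilon$-optimal vector with probability at least $5/6$. Sending gives no feedback, so $\epsilon H$ probes suffice to succeed with probability $2/3$. This contradicts Theorem 2(a) when $\epsilon$ is a small constant times $\max\{(H\log H)^{-1/3},(\kappa_0/H^2)^{1/3}\}$. ∎

*Proposition 2.* Take $m$ parallel links of capacity 1. All pairs interfere, except those within a uniformly random set $Z$ of $\beta$ links. Then $X^{\rm sch}=\beta$.

Run an algorithm with at most $m/(10\beta)$ probes, answering "all busy" to every nonempty probe. This run and its output $x$, of total rate $X$, are independent of $Z$. Select one link from each nonempty probe. With probability at least $9/10$, no selected link is in $Z$, so all answers were correct.

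By Markov's inequality, with probability at least $9/10$, $x$ sends at most $\epsilon X$ on $Z$. A schedulable vector sends at most 1 outside $Z$, which then forces $X\le1/(1-\epsilon)$. The algorithm therefore succeeds with probability at most $1/5$. ∎

## References

[1] S. Henri, C. Vlachou, and P. Thiran, "Multi-armed bandit in action: Optimizing performance in dynamic hybrid networks," *IEEE/ACM Trans. Netw.*, 2018.

[2] K. Jain, J. Padhye, V. N. Padmanabhan, and L. Qiu, "Impact of interference on multi-hop wireless network performance," *Wireless Netw.*, 2005.

[3] J. Padhye et al., "Estimation of link interference in static multi-hop wireless networks," in *Proc. ACM IMC*, 2005.

[4] C. Reis, R. Mahajan, M. Rodrig, D. Wetherall, and J. Zahorjan, "Measurement-based models of delivery and interference in static wireless networks," in *Proc. ACM SIGCOMM*, 2006.

[5] N. Ahmed et al., "Online estimation of RF interference," in *Proc. ACM CoNEXT*, 2008.

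[6] J. Yang, S. C. Draper, and R. Nowak, "Learning the interference graph of a wireless network," arXiv:1208.0562.

[7] R. Gupta, J. Musacchio, and J. Walrand, "Sufficient rate constraints for QoS flows in ad-hoc networks," *Ad Hoc Netw.*, 2007.

[8] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," in *Proc. DISC*, 2010.

[9] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, 1997.

[10] S. Stańczak, M. Wiczanowski, and H. Boche, "Distributed utility-based power control: Objectives and algorithms," *IEEE Trans. Signal Process.*, 2007.

[11] S. Plotkin, D. Shmoys, and É. Tardos, "Fast approximation algorithms for fractional packing and covering problems," *Math. Oper. Res.*, 1995.

[12] N. Garg and J. Könemann, "Faster and simpler algorithms for multicommodity flow and other fractional packing problems," *SIAM J. Comput.*, 2007.

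[13] B. Awerbuch, R. Khandekar, and S. Rao, "Distributed algorithms for multicommodity flow problems via approximate steepest descent framework," in *Proc. SODA*, 2007.

[14] J. Diakonikolas and G. Kornowski, "Nearly-tight oracle complexity of packing and covering linear programs," arXiv:2611.30805, 2026.

[15] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," in *Proc. ACM STOC*, 2017.

[16] L. Chen, A. Graur, and A. Sidford, "Accelerated approximate optimization of multi-commodity flows on directed graphs," arXiv:2503.24373, 2025.

[17] P. Christiano, J. Kelner, A. Mądry, D. Spielman, and S.-H. Teng, "Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs," in *Proc. ACM STOC*, 2011.

[18] M. J. Neely, *Stochastic Network Optimization With Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

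[19] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[20] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM J. Comput.*, 1993.

[21] L. Jiang and J. Walrand, "A distributed CSMA algorithm for throughput and utility maximization in wireless networks," *IEEE/ACM Trans. Netw.*, 2010.

[22] X. Sun, D. P. Woodruff, G. Yang, and J. Zhang, "Querying a matrix through matrix-vector products," arXiv:1906.05736, 2019.
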